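\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\da}{\mathtt{DA}}
\newcommand{\eada}{\mathtt{EADA}}
\newcommand{\rk}{\textup{rk}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\pri}{\triangleright}

\title{Minimal Instability versus Larger Improvements over\\ Deferred Acceptance under Arbitrary Fixed Priorities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knipe and Ortega construct priorities under which Efficiency-Adjusted Deferred Acceptance (EADA) improves far fewer students than it could, and others under which it is doubly dominated. We show that both failures occur under all quotas and strict priorities that contain a long priority cycle. Fix the quotas and priorities, let $\ell\geq2$ be the number of schools on their longest priority cycle, and take the worst case over preferences, allowing unacceptable schools. Among Pareto-efficient mechanisms that weakly dominate Deferred Acceptance, every setwise minimally unstable one has an improvement ratio between $(\ell-14)/3$ and $\ell-1/2$, and at most $\ell/2$ with unit quotas. The coefficient $1/3$ is best possible and both upper bounds are attained. Moreover, if $\ell\geq99$, then EADA with full consent is doubly dominated at some preference profile, by a factor of at least $\sqrt{\ell}/4-2$ in both students improved and blocking pairs. The order $\sqrt{\ell}$ is also best possible.
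\end{abstract}

\section{Introduction}
\label{sec:introduction}

Student-proposing Deferred Acceptance (DA) is the standard way of assigning students to schools while respecting priorities. Its outcome may leave room for exchanges that help some students and hurt none, but carrying them out creates blocking pairs. The leading rule for choosing among these exchanges is Efficiency-Adjusted Deferred Acceptance (EADA, \citealp{kesten2010}). When all students consent, as we assume throughout, EADA is Pareto-efficient and its set of blocking pairs is minimal by inclusion among efficient matchings.

\citet{knipe2025} identify two weaknesses of EADA. First, it may improve two of $n$ students when $n-1$ could be improved, so that its \emph{improvement ratio} is $(n-1)/2$. The same holds for every efficient, setwise minimally unstable mechanism that dominates DA. Second, EADA can be \emph{doubly dominated}. In their example it improves four students with three blocking pairs, while another efficient matching improves six with two.

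Both results are proved by choosing priorities to suit the argument. Priorities, however, are set by the school district before any preferences are submitted. A district could reply that its own priorities look nothing like those in the examples. It could also hope to design priorities that leave room for long exchanges and steer EADA towards them.

In this paper, we show that no such design exists. We fix arbitrary quotas and strict priorities and let only the preferences vary, with students free to find schools unacceptable. A \emph{priority cycle} is a way of filling some schools, arranged in a circle, so that each holds a student who falls below the cutoff of the next. Let $\ell$ be the number of schools on the district's longest priority cycle. No exchange after DA can pass through more than $\ell$ schools.

Any efficient mechanism that weakly dominates DA has an improvement ratio of at most $\ell-\frac12$, and at most $\ell/2$ with unit quotas. Both bounds are attained (Theorem~\ref{thm:upper}). Our main result is a lower bound of the same order that holds in every district: if the mechanism is setwise minimally unstable, its ratio is at least $(\ell-14)/3$ (Theorem~\ref{thm:lower}). The coefficient $1/3$ cannot be raised. Thus $\ell$ determines the improvement ratio of each district up to a factor of three and an additive constant.

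Double domination is just as general, and it can be much larger than the known example suggests. For each integer $b\geq1$, every district with large enough $\ell$ has a profile at which EADA improves at most $2b+2$ students and creates at least $b$ blocking pairs. At that profile, another efficient improvement benefits $\ell-O(b^2)$ students and creates only two. It follows that EADA can be beaten by a factor of order $\sqrt\ell$ on both counts at once. In some districts it cannot be beaten by more (Theorem~\ref{thm:double}).

The difficulty is that we cannot write down the priorities we need and must find them inside the given ones. We first re-seat the students of a longest priority cycle so that its schools become linearly ordered. We then show that, after local changes, the ordered schools always contain one of two configurations, which we call funnels and ladders. Either configuration produces both failures.

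\paragraph{Outline.}
Section~\ref{sec:literature} reviews earlier work and Section~\ref{sec:model} sets up the model. The three theorems are proved in Section~\ref{sec:results}, and Section~\ref{sec:conclusion} closes with open questions.

\section{Related Literature}
\label{sec:literature}

\paragraph{The Size of Improvements over DA.}
\citet{kesten2010} noted that EADA need not maximise the number of beneficiaries, and \citet{knipe2025} computed the worst case over all priorities. Theirs is the paper closest to ours. We take from it the improvement ratio, the notion of double domination, and the device of a short and a long trading cycle whose sets of blocking pairs are nested. Our contribution is to show that such cycles can be found under any priorities with large $\ell$, and to bound the resulting losses from both sides.

The setwise minimality of EADA is due to \citet{dogan2021} and \citet{tang2021}. We use the description of EADA given by \citet{tang2014}. More recently, \citet{ortega2026} enlarge the set of beneficiaries subject to a different restriction on priority violations, and \citet{ortega2024} show that almost all students can be improved in large random markets. Our question differs from theirs in concerning the worst case under given priorities.

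\paragraph{Conditions on Priorities.}
\citet{ergin2002} shows that DA is efficient at every profile exactly when quotas and priorities are acyclic. His proof takes a long generalised cycle and shortens it to two schools. Our priority cycles are essentially his generalised cycles without the interrupting student, and the shortcuts in our Lemma~\ref{lem:dichotomy} are inspired by his argument. Unlike him, we must keep almost all of the long cycle while producing the short one.

\citet{dogan2021} characterise the priorities under which some improvement over DA always minimises the number of blocking pairs among efficient matchings. Outside that domain EADA sometimes has more blocking pairs than another efficient matching, though that matching need not dominate DA or improve more students. \citet{ortega2025} show that trades never cross priority tiers. Capacity-feasible priority cycles also appear in a recent characterisation for teacher assignment \citep{teacher2026}. These results say whether a conflict can occur, whereas ours use the length of a cycle to measure its size.

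\section{Model}
\label{sec:model}

A \emph{district} $\Gamma$ consists of finite sets of students $I$ and schools $S$, together with a quota $q_s\geq1$ and a strict priority order $\pri_s$ over $I$ for each school $s$. We write $\rk_s(x)$ for the position of student $x$ in $\pri_s$, with $1$ the highest. A \emph{problem} $P$ in $\Gamma$ adds, for each student, an arbitrary strict preference over $S\cup\{s_\emptyset\}$. The outside option $s_\emptyset$ has unlimited capacity.

A \emph{matching} $\mu$ gives each student $x$ an option $\mu_x$, within the quotas. Student $x$ \emph{desires} $s$ in $\mu$ if she prefers $s$ to $\mu_x$. If she also outranks some student assigned to $s$, then $(x,s)$ is a \emph{blocking pair}. The set of blocking pairs is $B(\mu)$. A matching is \emph{stable} if it has no blocking pair and every desired option is a full school. Pareto comparisons refer to students only. The matching $\da(P)$ is stable and weakly dominates every stable matching \citep{gale1962}.

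For $\mu$ weakly dominating $\da(P)$, let $\I(\mu)$ be the set of students who strictly prefer $\mu$ to $\da(P)$, and let $\I^*(P)$ be the largest possible value of $|\I(\mu)|$. Let $\E(P)$ be the set of Pareto-efficient matchings that weakly dominate $\da(P)$.

\begin{definition}
A mechanism $M$ is an \emph{efficient improvement} if $M(P)\in\E(P)$ for every $P$. It is moreover \emph{setwise minimally unstable} if there are no $P$ and $\mu\in\E(P)$ with $B(\mu)\subsetneq B(M(P))$.
\end{definition}

Minimality among all efficient matchings is a stronger requirement, so our results cover that version too.

\paragraph{Envy Digraphs and Trading Cycles.}
The \emph{envy digraph} of a stable matching $\nu$ has the schools as nodes. It has an arc $s\xrightarrow{x}t$ whenever $\nu_x=s$ and $x$ desires $t$. A \emph{trading cycle} is a directed cycle through distinct schools. Implementing it moves each of its students along her arc. The next fact is standard (see \citealp{tang2014}).

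\begin{lemma}\label{lem:cycles}
The matchings $\mu$ that weakly dominate a stable matching $\nu$ are those obtained by implementing trading cycles with no student in common. For such $\mu$, we have $(x,s)\in B(\mu)$ if and only if $x$ desires $s$ in $\mu$ and outranks a student who has moved into $s$. Moreover, $\mu$ is stable if and only if $B(\mu)=\emptyset$.
\end{lemma}

\begin{proof}
A student who moves must enter a school that is full in $\nu$. So no option gains more students than it loses, and hence each gains exactly as many as it loses. The moves therefore decompose into cycles. The converse is clear. An option that $x$ desires in $\mu$ is one that she desires in $\nu$. It is thus a school that is still full, and all its original occupants outrank $x$.
\end{proof}

\paragraph{EADA.}
\citet{tang2014} prove that $\eada(P)$, the outcome of EADA with full consent, can be computed as follows. Run DA. Remove the unassigned students. Also remove each school that no remaining student desires, together with its occupants, whose assignments become final. Run DA on what is left, and repeat. Each run leaves the remaining students weakly better off, and the final matching lies in $\E(P)$.

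\begin{lemma}\label{lem:eada}
Suppose that $\mu$ weakly dominates $\da(P)$ and that every student in a blocking pair of $\mu$ is unassigned in $\da(P)$. Then $\eada(P)$ weakly dominates $\mu$.
\end{lemma}

\begin{proof}
The students and schools removed after the first run lie on no trading cycle. So $\mu$ restricts to a matching of the remaining problem, and it is stable there. The second run of DA weakly dominates this restriction, and later runs hurt nobody.
\end{proof}

\paragraph{Seatings and Priority Cycles.}
The following notions depend only on the district. A \emph{seating} of a set $T\subseteq S$ is a family of disjoint sets of students $(N_s)_{s\in T}$ with $|N_s|=q_s$. Students in none of these sets are \emph{unseated}. The \emph{cutoff student} $w_s$ is the member of $N_s$ with the lowest priority at $s$. The set of students below the cutoff is
\[
R_s=\{x\in I: w_s\pri_s x\}.
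\]
The \emph{digraph of the seating} has an arc $s\to t$ whenever some student, called a \emph{mover} for that arc, lies in $N_s\cap R_t$. The seating is \emph{connected} if this digraph is strongly connected.

\begin{definition}
A \emph{priority cycle} is a directed cycle through distinct schools in the digraph of some seating. We write $\ell=\ell(\Gamma)$ for the largest number of schools on a priority cycle.
\end{definition}

By stability, every trading cycle is a priority cycle. If there is no priority cycle, as when all schools share one ranking, DA is always efficient. We therefore assume throughout that one exists, so $\ell\geq2$. At the other extreme, suppose that each school gives top priority to its own neighbourhood, and that neighbourhoods are disjoint and large enough to fill their schools. Seating each school's top students then gives a complete digraph, so $\ell=|S|$.

We build preferences from a seating by saying which schools each student \emph{lists}. She ranks the listed schools first, then her own school if she has one, then $s_\emptyset$, and then the rest. Students we do not mention list nothing. A student will only list schools $s\in T$ for which she belongs to $R_s$. The matching $\nu$ that keeps seated students in place and leaves the others unassigned is then stable.

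Our first tool puts connected seatings in a normal form.

\begin{lemma}\label{lem:sort}
If a set $T$ of $L\geq2$ schools has a connected seating, then it has a connected seating and a numbering $1,\dots,L$ of its schools such that
\begin{equation}\label{eq:sorted}
w_j\in R_i\quad\text{whenever } i<j.
\end{equation}
This seating has a priority cycle through all of $T$. In particular, $L\leq\ell$.
\end{lemma}

\begin{proof}
Choose a connected seating of $T$ that minimises $\sum_{s\in T}\sum_{x\in N_s}\rk_s(x)$. Say that $s$ \emph{covets} $t$ if $w_t\pri_s w_s$. Suppose there are distinct schools $s_1,\dots,s_m$ such that each $s_i$ covets $s_{i+1}$, with indices modulo $m$. Write $u_i=w_{s_i}$, and replace $u_i$ by $u_{i+1}$ at every $s_i$. This lowers the sum.

No set $R_s$ shrinks, and $u_i$ joins $R_{s_i}$. Since $u_i$ now sits at $s_{i-1}$, the new digraph contains the cycle $s_1\to\dots\to s_m\to s_1$. Consider an old arc $s\to t$. Its mover is still below the cutoff of $t$. Either she still sits at $s$, or her old and new schools both lie on that cycle. In both cases $t$ is reachable from $s$. The new seating is therefore connected, a contradiction.

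Coveting is thus acyclic. Number the schools so that each covets only schools with smaller numbers. This gives \eqref{eq:sorted}, and so $j\to i$ is an arc whenever $i<j$. Now follow a simple path from $1$ to $L$, visit the remaining schools in decreasing order, and return to $1$.
\end{proof}

The exchange in this proof is a trading cycle among schools, in the spirit of \citet{shapley1974}. The last step is an easy case of the theorem of \citet{camion1959} on Hamiltonian cycles.

\section{Limitations under Fixed Priorities}
\label{sec:results}

How many beneficiaries can a mechanism miss in a given district? For an efficient improvement $M$, its \emph{improvement ratio in $\Gamma$} is
\[
\rho(M;\Gamma)=\max_{P\text{ in }\Gamma}\ \frac{\I^*(P)}{|\I(M(P))|}.
\]
The fraction is read as $1$ when $\da(P)$ is efficient. Maximising $\rho(M;\Gamma)$ over all districts with $n$ students gives the ratio of \citet{knipe2025}. We begin with upper bounds.

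\begin{theorem}\label{thm:upper}
For every district $\Gamma$ and every efficient improvement $M$,
\[
\rho(M;\Gamma)\leq\ell-\tfrac12,\qquad\text{and}\qquad \rho(M;\Gamma)\leq\tfrac{\ell}{2}\ \text{ if all quotas equal one.}
\]
For each $\ell\geq3$ and each of the two bounds, there is a district in which every setwise minimally unstable $M$ attains that bound.
\end{theorem}

\begin{proof}
\emph{Upper Bound.} Fix $P$, let $\nu=\da(P)$, and let $\mu^*$ be a largest improvement. Every trade takes place inside a strong component of the envy digraph of $\nu$, so it suffices to consider one component $K$ with at least two schools. By stability, $\nu$ gives a connected seating of $K$. Hence $|K|\leq\ell$ by Lemma~\ref{lem:sort}.

Among the students seated in $K$, let $X$ be those improved by $M(P)$ and $X^*$ those improved by $\mu^*$. The arcs within $K$ that belong to students outside $X$ contain no cycle, because $M(P)$ is efficient. So $X$ is nonempty, and $|X|\geq2$. With unit quotas, $|X^*|\leq\ell\leq\frac{\ell}{2}|X|$.

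For general quotas, choose a numbering $\pi:K\to\{1,\dots,|K|\}$ that decreases along those arcs. The changes $\pi(\mu^*_x)-\pi(\nu_x)$ sum to zero over $X^*$. Each is at most $-1$ if $x\notin X$, and at most $\ell-\pi(\nu_x)$ if $x\in X$. Therefore
\[
|X^*|\leq|X|+\sum_{x\in X}\bigl(\ell-\pi(\nu_x)\bigr).
\]
At most half of the students in $X$ come from the school numbered $1$, since equally many enter it from elsewhere. Thus $\sum_{x\in X}\pi(\nu_x)\geq\frac32|X|$, and $|X^*|\leq(\ell-\frac12)|X|$.

\smallskip\noindent\emph{Tightness with Unit Quotas.} This is a simplified form of Example~1 of \citet{knipe2025}. Take schools $s_1,\dots,s_m$ with $m\geq3$, and students $i_0,\dots,i_m$. For $j\geq1$, student $i_j$ has top priority at $s_j$ and is seated there. The order at $s_1$ continues with $i_0,i_2,i_m$. Students $i_0$ and $i_m$ list $s_1$, student $i_2$ lists $s_1$ and then $s_3$, and every other $i_j$ lists $s_{j+1}$.

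There are two trading cycles, and both involve $i_1$. The swap of $i_1$ and $i_2$ has the single blocking pair $(i_0,s_1)$. The cycle through all schools has this pair and $(i_2,s_1)$. So $\nu=\da(P)$ and $\ell=m$. Neither outcome dominates the other, so both are efficient. A setwise minimally unstable mechanism must choose the swap, giving the ratio $m/2$.

\smallskip\noindent\emph{Tightness with General Quotas.} Now let $s_1$ have one seat, held by $i_1$. For $2\leq j\leq m$, let $s_j$ have two seats, held by $i_j$ and $i_j'$. Student $i_0$ is unseated. Each school ranks its occupants first. The order at $s_1$ continues with $i_0,i_2,i_2'$, and the order at $s_2$ continues with $i_1$. The lists are as follows.
\begin{center}
\begin{tabular}{ccccc}
\hline
$i_0$ & $i_1$ & $i_2$ & $i_2'$ & $i_j,\ i_j'\ \ (j\geq3)$\\
\hline
$s_1$ & $s_2$ & $s_1$ & $s_1$ & $s_{j-1}$\\
 & $s_m$ & $s_m$ & & \\
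\hline
\end{tabular}
\end{center}
Again $\ell=m$. Sending $i_1$ and $i_2$ to $s_m$, and every other seated student to the school she lists, improves $2m-1$ students.

Every trading cycle passes through $s_2$ and involves $i_1$ or $i_2$. Hence the swap $\sigma$ of $i_1$ and $i_2$, which gives both their first choices, is efficient. Its only blocking pair is $(i_0,s_1)$. Let $\mu\neq\sigma$ Pareto-dominate $\nu$. If $i_1$ does not get $s_2$, then a student from $s_3$ enters $s_2$, and $(i_1,s_2)$ blocks $\mu$. If $i_1$ gets $s_2$, then $i_2'$ gets $s_1$, and $(i_2,s_1)$ blocks $\mu$. So $\nu=\da(P)$.

If $i_1$ does not move in $\mu$, then $\mu$ implements a single cycle, in which $i_2$ goes to $s_m$. The unmoved seated students then form another trading cycle, and $\mu$ is inefficient. So if $\mu$ is efficient, $i_1$ moves and $(i_0,s_1)\in B(\mu)$. This gives $B(\sigma)\subsetneq B(\mu)$. A setwise minimally unstable mechanism must choose $\sigma$, giving the ratio $(2m-1)/2$.
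\end{proof}

\subsection{An Impossibility Result for Every District}

The two districts above were designed to make the ratio large. Our main result says that every other district with the same $\ell$ is almost as bad.

\begin{theorem}\label{thm:lower}
Let $M$ be an efficient improvement that is setwise minimally unstable, or that never has more blocking pairs than EADA. Then, in every district $\Gamma$,
\[
\rho(M;\Gamma)\geq\frac{\ell-14}{3}.
\]
For each $\ell\geq3$, there is a district with unit quotas in which $\rho(\eada;\Gamma)\leq\ell/3$.
\end{theorem}

The proof uses two configurations. A \emph{route of length $p$} in a seating is a sequence of distinct schools $r_1,\dots,r_p$ with movers $x_i\in N_{r_i}\cap R_{r_{i+1}}$ for $1\leq i<p$.

\begin{definition}
A \emph{funnel of width $h$} is a seating with a route of length $p\geq3$, further schools $e_1,\dots,e_h$, and students $y\in N_{r_2}$ and $x_p\in N_{r_p}$, such that for every $i\leq h$,
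\[
w_{e_i}\in R_{r_1}\qquad\text{and}\qquad y,\ x_p,\ w_{e_{i+1}},\dots,w_{e_h}\in R_{e_i}.
\]
\end{definition}

\begin{definition}
A \emph{ladder with $k$ rungs} is a seating with a route of length $p>2k$, an unseated student $x_0\in R_{r_1}$, students $d_i\in N_{r_{2i}}$ for $1\leq i\leq k$, and a student $x_p\in N_{r_p}$, such that
\[
x_{2i-2}\pri_{r_{2i-1}}d_i\quad\text{for } 1\leq i\leq k,\qquad\text{and}\qquad d_1\pri_{r_1}x_p.
\]
\end{definition}

In a funnel, each $e_i$ offers a way back to $r_1$ from both the second and the last school of the route. In a ladder, the route closes into a long cycle and its first $2k$ schools also form $k$ swaps. We allow $y=x_2$ and $d_i=x_{2i}$. The next lemma is the core of the paper.

\begin{lemma}\label{lem:dichotomy}
Let $h\geq3$ and $k\geq1$ be integers, and suppose that $p^*=\ell-3k(h+1)-h$ is at least $3$. Then $\Gamma$ has a funnel of width $h$ or a ladder with $k$ rungs whose route has length at least $p^*$.
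\end{lemma}

\begin{proof}
Put $g=h+1$ and $A=3kg+1$. Then $p^*=\ell-A-h+1$ and $\ell>A+g$. Applying Lemma~\ref{lem:sort} to a longest priority cycle gives a connected seating of schools $1,\dots,\ell$ that satisfies \eqref{eq:sorted}. Throughout this proof, $N_s$, $w_s$ and $R_s$ refer to that seating, and we compare schools by their numbers.

An \emph{exit path} for a school $j$ is a simple path that ends at $\ell$, starts at a school $u\leq j$, and otherwise visits only schools larger than $j$. To obtain one, take a simple path from $j$ to $\ell$ and keep the part that starts at its last school not exceeding $j$. For $j=\ell$, we use the path consisting of $\ell$ alone.

\smallskip\noindent\emph{Case 1: there is an arc $a\to j$ with $a\leq A$ and $j>a+g$.}
For this $a$, take $j$ as large as possible, and take an exit path for $j$ starting at $u$. The choice of $j$ ensures that $u\neq a$. Begin the route with
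\[
a\to j\to u\to\dots\to\ell.
\]
The step $j\to u$ is omitted if $u=j$, and is made by $w_j$ otherwise.

At least $h+1$ schools lie strictly between $a$ and $j$. Let $e_1<\dots<e_h$ be the $h$ smallest of them other than $u$. Extend the route from $\ell$ through all unvisited schools larger than $e_h$, in decreasing order, with cutoff students as movers. Its last school $r_p$ exceeds $e_h$. By \eqref{eq:sorted}, the students $y=w_j$ and $x_p=w_{r_p}$ complete a funnel. The route contains all of $a,\dots,\ell$ except the $e_i$, so $p\geq\ell-a+1-h\geq p^*$.

\smallskip\noindent\emph{Case 2: Case 1 does not apply, but there are distinct schools $a,t\leq A$, a student $x\in N_a$ and a school $j>\max\{a,t\}+g$ with $w_j\pri_t x$.}
Put $m=\max\{a,t\}$, and take an exit path for $j$ starting at $u$. Since Case 1 does not apply, no arc leads from $\{1,\dots,m\}$ to $\{j,\dots,\ell\}$. Hence $u>m$ and $w_t\pri_j w_j$.

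Let $w_t$ and $w_j$ exchange seats. By \eqref{eq:sorted}, the new cutoff student of $t$ is $w_j$, so $x$ is a mover from $a$ to $t$. Every student now at $j$ outranks $w_j$ there, and all other schools are unchanged. So $w_j$ is a mover from $t$ to every other school in $\{1,\dots,j\}$.

If $j=\ell$, begin the route with $a\to t$. If $j<\ell$, begin it with
\[
a\to t\to u\to\dots\to\ell.
\]
The exit path is unaffected by the exchange unless $u=j$ and its first mover is $w_j$. In that event we omit $u$, since $w_j$ now makes her move from $t$. In all cases, the route so far ends at the school that now seats $w_\ell$.

Let $e_1<\dots<e_h$ be the $h$ smallest schools strictly between $m$ and $j$ other than $u$. Extend the route through all unvisited schools larger than $e_h$ other than $j$, in decreasing order. The first of these moves is made by $w_\ell$ and the others by cutoff students. Put $y=w_j$. Let $x_p=w_{r_p}$, or $x_p=w_\ell$ if the extension is empty. The schools $a,e_1,\dots,e_h$ have kept their students, so \eqref{eq:sorted} shows that we have a funnel. Its route contains $a$, $t$, and all of $m+1,\dots,\ell$ except the $e_i$ and possibly $j$. So $p\geq2+(\ell-m)-h-1\geq p^*$.

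\smallskip\noindent\emph{Case 3: neither case applies.} We then have two facts.
\begin{enumerate}
\item[(i)] Every arc $a\to j$ with $a\leq A$ has $j\leq a+g$.
\item[(ii)] If $a,t\leq A$ are distinct, $x\in N_a$ and $j>\max\{a,t\}+g$, then $x\pri_t w_j$.
\end{enumerate}
Fix a simple path $Q$ from $1$ to $\ell$ and a mover for each of its arcs. Starting from $t_0'=1$, we select schools $t_1,t_1',\dots,t_k,t_k'$ in this order along $Q$. We maintain the property that every school of $Q$ up to and including $t_i'$ is at most $1+3ig$.

Suppose that $t_{i-1}'$ has been selected, and put $m=1+3(i-1)g$. Let $t_i$ be the next school on $Q$, and let $v_i$ be the mover from $t_{i-1}'$ to $t_i$. By (i), $t_i\leq m+g$. By (ii),
\begin{equation}\label{eq:far}
v_i\pri_{t_i}w_j\quad\text{for every } j>m+2g.
\end{equation}
Let $t_i'$ be the first school after $t_i$ on $Q$ that seats a student $d_i$ with $v_i\pri_{t_i}d_i$. It exists because \eqref{eq:far} applies to $j=\ell$. By \eqref{eq:far} again, all schools before $t_i'$ on $Q$ are at most $m+2g$. Then (i) gives $t_i'\leq m+3g$, as required.

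Next we make each $t_i\to t_i'$ an arc. Suppose that $t_i'$ does not directly follow $t_i$ on $Q$, and let $v$ be the mover of $Q$ into $t_i'$. She sits at a school between $t_i$ and $t_i'$ on $Q$, so $v\pri_{t_i}v_i$ by the choice of $t_i'$. Delete these intermediate schools from the seating, and give $v$ the seat of $w_{t_i}$. Now $v$ is a mover from $t_i$ to $t_i'$, and $v_i$ is still below the cutoff of $t_i$. For different $i$, these changes involve different schools, and they never alter any of $t_0',\dots,t_k'$.

Finally, delete school $1$, so that $x_0=v_1$ is unseated. The route visits $t_1,t_1',\dots,t_k,t_k'$ and follows the rest of $Q$ to $\ell$. It then visits, in decreasing order, all schools larger than $A+g$ that are not on $Q$. Its mover $x_{2i-2}$ is $v_i$, who outranks $d_i$ at $r_{2i-1}=t_i$. Its last school $r_p$ exceeds $A+g$. Taking $x_p=w_{r_p}$, fact (ii) with $a=t_1'$ and $t=t_1$ gives $d_1\pri_{t_1}x_p$. The route contains the $2k$ selected schools and every school larger than $A+g$. Hence $p\geq2k+\ell-A-g$, which exceeds $2k$ and is at least $p^*$. We have found a ladder.
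\end{proof}

We now turn each configuration into a problem with just two efficient improvements.

\begin{lemma}\label{lem:profiles}
Suppose that $\Gamma$ has a funnel of width at least $3$, or a ladder, with a route of length $p$. Then there is a problem $P$ in $\Gamma$ with $\E(P)=\{\sigma,\lambda\}$, $\sigma=\eada(P)$ and $|B(\lambda)|=2$, and with the following further properties.
\begin{center}
\begin{tabular}{lccl}
\hline
 & $|\I(\sigma)|$ & $|\I(\lambda)|$ & Blocking pairs of $\sigma$\\
\hline
Funnel of width $3$ & $3$ & $p+1$ & $B(\sigma)\subsetneq B(\lambda)$\\
Funnel of width $h\geq4$ & $4$ & $p+1$ & $|B(\sigma)|=h-3$\\
Ladder with one rung & $2$ & $p$ & $B(\sigma)\subsetneq B(\lambda)$\\
Ladder with $k\geq2$ rungs & $2k$ & $p$ & $|B(\sigma)|\geq k-1$\\
\hline
\end{tabular}
\end{center}
\end{lemma}

\begin{proof}
\emph{Funnels.} Name the cutoff students of $e_1,e_2,e_3$ as $z,d,c$, in such a way that $z\pri_{r_1}d\pri_{r_1}c$. Write $e(z),e(d),e(c)$ for their schools. Delete $e(z)$ from the seating, and let $z$ list $r_1$.

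If $h\geq4$, the cutoff students of $e_4,\dots,e_h$ all lie in $R_{e(d)}$. Let $f$ be the one with the lowest priority at $e(d)$, and let $e(f)$ be her school. Delete the schools of the other $h-4$ cutoff students, and let each of these students list $e(d)$.

The \emph{long cycle} is
\[
r_1\xrightarrow{x_1}r_2\xrightarrow{x_2}\cdots\xrightarrow{x_{p-1}}r_p\xrightarrow{x_p}e(c)\xrightarrow{c}r_1.
\]
The \emph{short cycle} is
\[
r_1\xrightarrow{x_1}r_2\xrightarrow{y}e(d)\xrightarrow{d}r_1\ \text{ if } h=3,
\qquad
r_1\xrightarrow{x_1}r_2\xrightarrow{y}e(f)\xrightarrow{f}e(d)\xrightarrow{d}r_1\ \text{ if } h\geq4.
\]
Each student on these cycles lists the school to which her arc points. If $y=x_2$, she lists both of her schools, with that of the short cycle first.

The matching $\nu$ given by the seating is stable, and these are its only trading cycles. They share the student $x_1$. So exactly two matchings Pareto-dominate $\nu$: the outcome $\sigma$ of the short cycle and the outcome $\lambda$ of the long one. Both are efficient, since $d$ gains only in $\sigma$ and $c$ only in $\lambda$.

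By Lemma~\ref{lem:cycles}, $B(\lambda)=\{(z,r_1),(d,r_1)\}$. The set $B(\sigma)$ consists of $(z,r_1)$ and, if $h\geq4$, the $h-4$ pairs formed by $e(d)$ and the unseated students who list it. Neither matching is stable, so $\nu=\da(P)$. Only unassigned students block $\sigma$, so $\eada(P)=\sigma$ by Lemma~\ref{lem:eada}.

\smallskip\noindent\emph{Ladders.} Let $x_i$ list $r_{i+1}$ for $0\leq i<p$, let $x_p$ list $r_1$, and let each $d_i$ list $r_{2i-1}$. If $d_i=x_{2i}$, she lists two schools. She then puts $r_{2i-1}$ first when $i=1$, and second when $i\geq2$. Every student is below the cutoff of each school she lists, so the matching $\nu$ given by the seating is stable.

The only arc leaving $r_{2i-1}$ goes to $r_{2i}$. The trading cycles are therefore the long cycle $r_1\to\dots\to r_p\to r_1$ and the $k$ \emph{rungs}
\[
r_{2i-1}\xrightarrow{x_{2i-1}}r_{2i}\xrightarrow{d_i}r_{2i-1}.
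\]
The rungs are pairwise disjoint, and each shares a student with the long cycle. Let $\lambda$ implement the long cycle, and let $\sigma$ implement all rungs. Any other improvement over $\nu$ implements only some rungs and is dominated by $\sigma$. Student $x_p$ prefers $\lambda$ to $\sigma$ and student $d_1$ prefers $\sigma$ to $\lambda$, so both matchings are efficient.

By Lemma~\ref{lem:cycles} and the ladder's priorities, $B(\lambda)=\{(x_0,r_1),(d_1,r_1)\}$. If a nonempty set of rungs is implemented and $i$ is its smallest index, then $x_{2i-2}$ does not move and blocks with $r_{2i-1}$. Hence $\nu=\da(P)$ and $\E(P)=\{\sigma,\lambda\}$.

Implementing the first rung alone creates only the blocking pair $(x_0,r_1)$. By Lemma~\ref{lem:eada}, EADA gives $d_1$ her first choice $r_1$, so $\eada(P)=\sigma$. If $k=1$, then $B(\sigma)=\{(x_0,r_1)\}$. If $k\geq2$, then for each $i\neq2$ with $1\leq i\leq k$, the first choice of $x_{2i-2}$ is $r_{2i-1}$. In $\sigma$ it is $d_i$ who enters that school, so $|B(\sigma)|\geq k-1$.
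\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Lower Bound.} The ratio is at least $1$, so we may assume that $\ell\geq18$. Apply Lemma~\ref{lem:dichotomy} with $h=3$ and $k=1$, for which $p^*=\ell-15$. In the problem given by Lemma~\ref{lem:profiles}, we have $B(\sigma)\subsetneq B(\lambda)$ and $\sigma=\eada(P)$. Under either hypothesis, $M$ chooses $\sigma$. Hence
\[
\rho(M;\Gamma)\geq\min\Bigl\{\frac{\ell-14}{3},\ \frac{\ell-15}{2}\Bigr\}=\frac{\ell-14}{3}.
\]

\noindent\emph{Tightness.} For $n\geq3$, let $\Gamma_n$ have students $1,\dots,n$ and schools $s_1,\dots,s_n$ with one seat each. All schools rank the students as $1,2,\dots,n$, except that $s_n$ moves student $1$ to the bottom. Seating each student $i$ at $s_i$ gives the priority cycle $s_1\to s_n\to s_{n-1}\to\dots\to s_1$. So $\ell=n$.

Take any problem in $\Gamma_n$, and let $\nu$ be its DA matching. A student can only desire a school whose occupant has a smaller index, except that student $1$ may desire $s_n$. So in every trading cycle, student $1$ takes $s_n$ from its occupant $j$, and the indices then decrease from $j$ back to $1$. In particular, every improvement consists of a single cycle.

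If no cycle has three or more students, the ratio in this problem is $1$. Otherwise take such a cycle, and let $c$ be its student who moves to $\nu_1$. Then $1<c<j$. In the procedure of Tang and Yu, no student or school on this cycle is removed while the matching remains $\nu$. The first run that changes the matching implements one trading cycle and is stable among the remaining students, who include $c$. That cycle cannot be the swap of $1$ and $j$, since $c$ would block with $\nu_1$. So EADA improves at least three students, and $\rho(\eada;\Gamma_n)\leq n/3$.
\end{proof}

We add three remarks. First, the preferences used in the lower bound are short: no student finds more than three schools acceptable. Capping applications at three or more schools therefore does not avoid the result.

Second, for $\ell\geq18$ the proof produces a trading cycle through at least $\ell-15$ schools, and no trading cycle can pass through more than $\ell$. So $\ell$ is, up to an additive constant, the length of the longest exchange that DA can ever leave open. A district that insists on minimal instability can obtain a small improvement ratio only by ruling out long exchanges altogether.

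Third, the coefficient $1/2$ found by \citet{knipe2025} does not carry over to all priorities. In $\Gamma_n$, EADA never settles for a swap when a longer cycle exists. With unit quotas, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that $1/3$ and $1/2$ are the two extremes.

\subsection{Double Domination in Every District}

In Theorem~\ref{thm:lower}, the larger improvement costs one more blocking pair. We now look for profiles at which it saves many. Define the \emph{double domination factor} of a district as
\[
\delta(\Gamma)=\max\ \min\Bigl\{\frac{|\I(\mu)|}{|\I(\eada(P))|},\ \frac{|B(\eada(P))|}{|B(\mu)|}\Bigr\}.
\]
The maximum runs over problems $P$ in $\Gamma$ with $\da(P)$ inefficient, and over $\mu\in\E(P)$. Both denominators are then positive. If there is no such problem, we set $\delta(\Gamma)=1$. The example of \citet{knipe2025} exhibits one district with $\delta\geq3/2$.

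\begin{theorem}\label{thm:double}
Let $b\geq1$ be an integer, and put $C_b=3b^2+16b+15$. Every district with $\ell\geq C_b+3$ has a problem $P$ in which
\begin{enumerate}
\item[(a)] EADA improves at most $2b+2$ students and has at least $b$ blocking pairs, and
\item[(b)] some matching in $\E(P)$ improves at least $\ell-C_b$ students and has exactly two blocking pairs.
\end{enumerate}
In particular, $\delta(\Gamma)>1$ whenever $\ell\geq99$. Moreover, every district satisfies
\[
\frac{\sqrt\ell}{4}-2\ \leq\ \delta(\Gamma)\ \leq\ \ell-\frac12.
\]
For each $\ell\geq8$, there is a district with $\delta\leq\sqrt\ell$ and a district with $\delta\geq(\ell-4)/6$.
\end{theorem}

\begin{proof}
\emph{Bounds.} Apply Lemma~\ref{lem:dichotomy} with $h=b+3$ and $k=b+1$, for which $p^*=\ell-C_b$. Lemma~\ref{lem:profiles} gives (a) and (b). For $b=3$ we have $C_b=90$, and $\ell-90>8$ when $\ell\geq99$. So $\delta(\Gamma)>1$ in that range.

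Now take $b=\lfloor\sqrt\ell/2\rfloor-3$. If $b\leq1$, the lower bound follows from $\delta(\Gamma)\geq1$. Otherwise, $\ell\geq4(b+3)^2$ gives $\ell-C_b\geq b(b+1)\geq3$. Both ratios in the definition of $\delta$ are then at least $b/2\geq\sqrt\ell/4-2$. The upper bound follows from Theorem~\ref{thm:upper}.

\smallskip\noindent\emph{Tightness of the Lower Bound.} Take students $1,\dots,n$ and schools $s_1,\dots,s_n$ with one seat each. All schools rank students by index, except that each $s_i$ with $i\geq2$ interchanges students $i-1$ and $i$. Seating each $i$ at $s_i$ gives the priority cycle $s_1\to s_2\to\dots\to s_n\to s_1$. So $\ell=n$.

We claim that $|B(\mu)|\leq|\I(\mu)|$ whenever $\mu$ weakly dominates $\da(P)$ in this district. By Lemma~\ref{lem:cycles}, blocking pairs occur only at schools that change occupant. Suppose that $s$ passes from student $x$ to student $x'$. Anyone who blocks with $s$ also desires it under DA, and so lies strictly between $x$ and $x'$ in $\pri_s$. The number of such students is at most
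\[
\rk_s(x')-\rk_s(x)-1\ \leq\ x'-x+1.
\]
Sum this over the $|\I(\mu)|$ schools that change occupant. Each improved student leaves one school and enters another, so the terms $x'-x$ cancel. This proves the claim.

Applying the claim to EADA, the product of the two ratios in the definition of $\delta$ is at most $|\I(\mu)|/|B(\mu)|\leq n$. Hence $\delta\leq\sqrt n$.

\smallskip\noindent\emph{Tightness of the Upper Bound.} Take the district $\Gamma_n$ from the proof of Theorem~\ref{thm:lower}, with $n\geq8$, and seat each $i$ at $s_i$. Put $b=\lfloor(n-2)/3\rfloor$ and $h=b+3$. The route $s_1,s_n,s_{n-1},\dots,s_{h+2}$ has length $n-h\geq3$. With $e_i=s_{i+1}$, $y=n$ and $x_p=h+2$, it forms a funnel of width $h$. By Lemma~\ref{lem:profiles}, there is a problem in which EADA improves four students with $b$ blocking pairs, while $\lambda$ improves $n-b-2\geq2b$ students with two. So $\delta(\Gamma_n)\geq b/2\geq(n-4)/6$.
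\end{proof}

The two extreme districts in this proof are both close to a common ranking, under which DA would always be efficient. In the first, each school interchanges at most one pair of adjacent students. In the second, one school demotes one student. In both, the improvement ratio of EADA is linear in the number of students.

Theorems~\ref{thm:lower} and~\ref{thm:double} also clarify what is gained by counting blocking pairs rather than comparing them by inclusion. Whenever $\ell$ is large, there are profiles at which EADA can be beaten by a wide margin on both counts. Yet in that same district, an efficient improvement that never has more blocking pairs than EADA still has an improvement ratio of order $\ell$.

\section{Conclusion}
\label{sec:conclusion}

The limitations found by \citet{knipe2025} arise in every district with a long priority cycle, whatever its quotas. If the longest such cycle has $\ell$ schools, setwise minimal instability costs a factor of order $\ell$ in beneficiaries at the worst preference profile. At some profile, EADA is also doubly dominated by a factor of order at least $\sqrt\ell$. Neither order can be improved in general.

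We have not optimised the additive constants, and Theorem~\ref{thm:lower} gives no information when $\ell\leq17$. It remains open to characterise exactly the districts in which EADA always improves as many students as possible. Our results also concern worst-case preferences only, and leave open how often large losses occur under the preferences that families submit.

\end{document}
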